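# Minimax Low-Rank Reinforcement Learning without a Condition Number via Unbiased Policy Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with a generative model in discounted MDPs where every deterministic policy has a (state, action) value matrix of rank at most $d$. Let $S$ and $A$ be the numbers of states and actions, and let $H=(1-\gamma)^{-1}$. Stojanovic, Jedra and Proutiere find an $\varepsilon$-optimal policy with $\widetilde O(\kappa^4\alpha^2d^2(S+A+\alpha^2d)H^8/\varepsilon^2)$ samples, where $\kappa$ and $\alpha$ bound the condition number and the spikiness. We give a model-free algorithm that uses $\widetilde O(\nu d(S+A)H^5/\varepsilon^2)$ samples for every $\varepsilon\le H$. Here $\nu\le\kappa^2\alpha^2d$ measures the coherence of the less coherent singular subspace, and no assumption on the singular values is needed. We also prove a matching lower bound. For every fixed $d\ge3$, the minimax sample complexity is

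$$\widetilde\Theta\Big(\varepsilon^{-2}\min\big\{\nu SH^5+\nu AH^4,\ SAH^3\big\}\Big).$$

Finally, the natural target $(S+A)H^3/\varepsilon^2$ cannot be attained over the whole range of $\varepsilon$, even when rank, spikiness, coherence and condition number are all constant.

## 1 Introduction

Learning an $\varepsilon$-optimal policy in an unstructured Markov Decision Process (MDP) takes $\widetilde\Theta(SAH^3/\varepsilon^2)$ calls to a generative model [1, 2]. When the value matrices have low rank, the product $SA$ can be replaced by the sum $S+A$ [3, 4, 5]. The known guarantees pay for this saving with a larger power of $H$ and with factors that depend on the conditioning of the matrices. Stojanovic, Jedra and Proutiere [5] obtain the power $H^8$. They name $(S+A)H^3/\varepsilon^2$ as the rate to hope for, and leave open whether the condition number is needed.

This paper removes the condition number and determines the horizon dependence of the resulting problem.

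**Contributions.**

*1. Multiscale matrix estimation.* Our policy evaluation procedure, MME, has entry-wise guarantees whenever one of the two singular subspaces is incoherent. The other may be arbitrary, and the nonzero singular values may be arbitrarily small (Theorem 1).

*2. Design and sample complexity of LoRa-EW.* Our learning algorithm runs exponential weights at every state. Its iterates are randomized policies, which the low-rank assumption does not cover. We round each iterate to a deterministic policy whose value matrix is correct in expectation. The resulting bound (Theorem 2) improves the main theorem of [5] by a factor of at least $\kappa^2H^3$, up to logarithms, under weaker assumptions.

*3. Lower bounds.* Both terms $\nu SH^5$ and $\nu AH^4$ are necessary, unless the tabular rate is smaller (Theorem 3). Theorem 4 gives a lower bound under the assumptions of [5], with explicit dependence on $\kappa$.

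| Result | Assumption on value matrices | Samples $\times\,\varepsilon^2$ |
|---|---|---|
| Tabular [2] | none | $SAH^3$ |
| LoRa-PI [5] | spikiness, condition number | $\kappa^4\alpha^2(S+A+\alpha^2)H^8$ |
| CAPI [6] with the estimator of [5] | spikiness, condition number | $\kappa^4\alpha^2(S+A+\alpha^2)H^6$ |
| LoRa-EW (Theorem 2) | one-sided coherence | $\nu(SH^5+AH^4)$ |
| Lower bound (Theorem 3) | one-sided coherence | $\min\{\nu(SH^5+AH^4),SAH^3\}$ |

*Table 1: Sample complexities at constant rank, without logarithmic factors. The third row is a direct combination of two published results.*

**Notation.** For a matrix $M$, $\|M\|_\infty$ is the largest absolute entry and $\|M\|_{2\to\infty}$ is the largest Euclidean row norm. $M_J$ consists of the columns indexed by $J$, and $M_a$ is column $a$. We write $e_i$ for basis vectors, $\mathbf 1_E$ for indicator vectors, and $\wedge,\vee$ for minimum and maximum. We set $n=S+A$. The notation $\widetilde O$ hides polylogarithmic factors in $n,\nu,H$, the inverse accuracy and the inverse failure probability.

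## 2 Related Work

**Low-rank value matrices.** Shah et al. [3] assume only that $Q^\star$ has low rank, but need known anchor states and actions and a small discount factor. Sam, Chen and Yu [4] treat episodes of length $H$. They obtain $\widetilde O(d^3(S+A)H^6/\varepsilon^2)$ when near-optimal policies have low-rank value matrices, and the power $H^5$ when rewards and transitions have low rank. Those bounds also depend on the conditioning of the anchors. Our setting is that of [5], the closest earlier work.

**Policy optimization.** Confident approximate policy iteration (CAPI) [6] evaluates $\widetilde O(H)$ deterministic policies to accuracy of order $\varepsilon/H$. The total cost of our algorithm is that of $\widetilde O(1)$ such evaluations. It draws on several known ideas:

- State-wise exponential weights goes back to [7]. Lan [8] treats the bias and variance of value estimates separately, and Ju and Lan [9] use averaged advantages as optimality certificates.
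- The regret of exponential weights is nonnegative [10].
- Randomizing over accuracy levels reduces bias cheaply [11, 12].
- Randomized policies can be split into mixtures of deterministic ones [13], and changing a policy at one state moves its value along a line [14]. We need to sample such a mixture without knowing the transitions. Our last-visit rule is inspired by Wilson's spanning tree algorithm [15].

**Adaptive matrix estimation.** Krishnamurthy and Singh [16] showed that adaptive sampling removes the need for incoherence on one side. MME follows that principle, with entry-wise guarantees under bounded errors. Its analysis uses an $\epsilon$-net argument [17] and the determinant argument familiar from greedy core sets [18].

## 3 Preliminaries

### 3.1 Discounted Markov Decision Processes

The MDP has transition kernel $P$, discount factor $\gamma\in(0,1)$, and random rewards in $[-1,1]$ with means $r(s,a)$. For rewards bounded by $r_{\max}$, replace $\varepsilon$ by $\varepsilon/r_{\max}$. A sample is one draw of the reward and next state at a pair chosen by the learner.

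We write $\pi$ for deterministic stationary policies and $p$ for randomized ones. Define the affine map

$$\mathcal F(V)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$

The value matrix of $p$ is $Q^p=\mathcal F(V^p)$, and $\|Q^p\|_\infty\le H$. The learner must output a deterministic policy $\hat\pi$ with $\|V^\star-V^{\hat\pi}\|_\infty\le\varepsilon$.

### 3.2 One-sided coherence

**Definition 1.** For an $S\times A$ matrix $M$ with compact SVD $U\Sigma W^\top$, let

$$\nu(M)=\min\big\{S\|U\|_{2\to\infty}^2,\ A\|W\|_{2\to\infty}^2\big\},\qquad \nu(0)=0.$$

For $1\le d\le\nu$, the class $\mathfrak M(d,\nu)$ contains the MDPs in which $\operatorname{rank}(Q^\pi)\le d$ and $\nu(Q^\pi)\le\nu$ for every deterministic $\pi$.

Suppose $M$ has rank $d$. The coherence $\mu$ of [5] is defined so that $\mu^2d$ is the *maximum* of the same two quantities. Write $\alpha=\sqrt{SA}\|M\|_\infty/\|M\|_F$ and $\kappa=\sigma_1/\sigma_d$. Since $\|U\|_{2\to\infty}\le\sqrt A\|M\|_\infty/\sigma_d$ and $\|M\|_F\le\sqrt d\,\sigma_1$, and symmetrically for $W$,

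$$d\le\nu(M)\le\mu^2d\le\alpha^2\kappa^2d.\tag{1}$$

Thus every MDP covered by [5, Theorem 3] belongs to $\mathfrak M(d,\alpha^2\kappa^2d)$.

### 3.3 Deterministic vs. randomized policies: the averaging issue

Exponential weights can average out evaluation noise over many cheap iterations. Its policies are randomized, however, so their value matrices are averages of the matrices $Q^\pi$. Averaging preserves neither rank nor coherence. For example, for $S,A\ge2$,

$$\tfrac12(\mathbf 1+e_s)(\mathbf 1+e_a)^\top+\tfrac12(\mathbf 1-e_s)(\mathbf 1-e_a)^\top=\mathbf 1\mathbf 1^\top+e_se_a^\top.$$

Both summands have $\nu\le4$, while their sum has $\nu=S\wedge A$. We therefore apply matrix estimation only to deterministic policies.

## 4 Multiscale Matrix Estimation

MME first builds a small weighted sketch of the rows. It then uses the sketch to select anchor columns and express all other columns in terms of them.

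### 4.1 Preliminaries

Let $M$ satisfy $\operatorname{rank}(M)\le d$, $\nu(M)\le\nu$ and $\|M\|_\infty\le2H$. A *request* for an entry at tolerance $\xi$ has price $\xi^{-2}$. Its answer is *valid* if it lies within $\xi$ of that entry. For target accuracy $\eta\in(0,H]$ and failure probability $\delta$, set

$$K=1+\lceil\log_2\nu\rceil,\qquad m=\lceil4d\log n+\log(K/\delta)\rceil,\qquad D=2Km\nu,$$

$$\zeta=\frac{\eta}{45\sqrt K},\qquad q=1+\big\lceil d\log_2(1+4DnH^2/\zeta^2)\big\rceil.$$

Thus $D=\widetilde O(\nu d)$ and $q=\widetilde O(d)$. If $d^2\ge S\wedge A$, MME simply requests every entry at tolerance $\eta$. Otherwise it proceeds as follows.

### 4.2 Phase 1: Multiscale row sketch

For $k=0,\dots,K-1$, draw a list $I_k$ of $2^{k+1}m$ independent uniform row indices. Let $B$ have one row $\sqrt{\nu2^{-k}}\,M(s,\cdot)$ for each $k$ and each $s\in I_k$. The squared weights sum to $D$.

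Request the underlying entries of $M$ at tolerances $\zeta\sqrt{2^k/\nu}$. With valid answers, this gives a matrix $\widetilde B$ with $\|\widetilde B-B\|_\infty\le\zeta$.

**Proposition 1.** If $S\|U\|_{2\to\infty}^2\le\nu$, then with probability at least $1-\delta$,

$$\|Mx\|_\infty\le\sqrt{2K}\,\|Bx\|_\infty\qquad\text{for all }x\in\mathbb R^A.$$

### 4.3 Phase 2: Anchor selection and completion

*Phase 2a. Greedy anchors.* Maintain a set $J$ of columns, initially empty, and a refined estimate $\widehat B_J$ of $B_J$. Call column $a$ *covered* if some $y_a\in\mathbb R^J$ satisfies

$$\|y_a\|_2\le1,\qquad\|\widetilde B_a-\widehat B_Jy_a\|_\infty\le3\zeta.\tag{2}$$

This can be tested by a convex quadratic program. While $|J|<q$ and some column outside $J$ is uncovered, add it to $J$ and estimate that column of $B$ to accuracy $\zeta/\sqrt q$. We call these *refinement requests*, and all other requests *ordinary*.

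*Phase 2b. Completion.* Request $M_J$ at tolerance $\zeta/\sqrt q$, obtaining $\widetilde M_J$. Estimate column $a$ by $\widetilde M_Jy_a$, taking $y_a=0$ if $a$ is uncovered.

*Phase 2c. Choice of side.* Apply the preceding steps to both $M$ and $M^\top$, obtaining two estimates of $M$. Request, at tolerance $\eta/5$, an entry where they differ most. Return the estimate that is closer to the answer there.

**Proposition 2.** There is an event of probability at least $1-\delta$, depending only on the sampled indices, on which valid answers yield $\|\widehat M-M\|_\infty\le\eta$. Whatever the answers, ordinary requests have total price $\widetilde O(\nu dn/\eta^2)$ and refinement requests have total price $\widetilde O(\nu d^3/\eta^2)$.

To apply MME to $M=Q^\pi$, we first estimate $V^\pi$ by rollouts from every state. We then answer ordinary requests by one-step samples, and refinement requests by new rollouts. Define

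$$C=\nu\big(S+(d^3\wedge dS)\big)H^3+\nu d(S+A)H^2.$$

**Theorem 1.** Consider an MDP in $\mathfrak M(d,\nu)$, a deterministic policy $\pi$, and $\eta\in(0,H]$. Then $\mathrm{MME}(\pi,\eta,\delta)$ returns $\widehat Q$ with $\|\widehat Q-Q^\pi\|_\infty\le\eta$ with probability at least $1-\delta$. It always uses at most $\widetilde O(C/\eta^2)$ samples.

The results of this section are proved in Appendix A.

## 5 Low-Rank Exponential Weights

The procedure $\mathrm{Round}(p)$ processes the states one at a time. For state $s$, it does the following.

1. Simulate the current policy from $s$. After each action is drawn, stop with probability $1-\gamma$, and otherwise sample the next state.
2. Make the policy deterministic at $s$, using the **last** action drawn at $s$ in this trajectory.

Later trajectories use the modified policy.

**Proposition 3.** In any MDP, $\pi=\mathrm{Round}(p)$ is deterministic and satisfies $\mathbb E[Q^\pi]=Q^p$. The procedure uses at most $SH$ samples in expectation.

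Below, $\operatorname{clip}_b$ truncates each entry to $[-b,b]$.

> **Algorithm 1: LoRa-EW**
>
> Set $L=\lceil\log_2(20H^2/\varepsilon)\rceil$, $\eta_\ell=H2^{-\ell}$, $\eta=\eta_L$ and $\delta'=2^{-L}/(4L)$.
>
> Set $\theta=\eta/(9LH^2)$ and $N=\lceil\log(12SA/\delta)/(\theta\eta)\rceil$.
>
> For $t=1,\dots,N$:
>
> 1. Let $p_t(a|s)\propto\exp\big(\theta\sum_{k<t}X_k(s,a)\big)$ and $\pi_t=\mathrm{Round}(p_t)$.
> 2. Independently draw $\ell_t\in\{0,\dots,L\}$, with $\mathbb P(\ell_t=\ell)=4^{-\ell}$ for $\ell\ge1$.
> 3. If $\ell_t=0$, set $X_t=0$. Otherwise, with $\ell=\ell_t$, set
> $$X_t=4^\ell\operatorname{clip}_{3\eta_\ell}\big(\widehat Q_\ell-\widehat Q_{\ell-1}\big),$$
> where $\widehat Q_0=0$ and each $\widehat Q_j=\mathrm{MME}(\pi_t,\eta_j,\delta')$, $j\ge1$, uses fresh samples.
>
> Output $\hat\pi(s)\in\arg\max_a\sum_{t\le N}X_t(s,a)$.

**Theorem 2.** Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. On any MDP in $\mathfrak M(d,\nu)$, with probability at least $1-\delta$, LoRa-EW returns an $\varepsilon$-optimal policy and uses

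$$\widetilde O\left(\frac{\nu\,\big(S+(d^3\wedge dS)\big)}{(1-\gamma)^5\varepsilon^2}+\frac{\nu d\,(S+A)}{(1-\gamma)^4\varepsilon^2}\right)\tag{3}$$

samples. In particular, $\widetilde O(\nu d(S+A)H^5/\varepsilon^2)$ samples suffice.

Both results are proved in Appendix B. By (1), under the assumptions of [5], the bound is at most

$$\widetilde O\left(\frac{\kappa^2\alpha^2d^2(S+A)}{(1-\gamma)^5\varepsilon^2}\right).$$

The restriction in [5] that $\varepsilon$ be small relative to the initial value matrix is no longer needed. As in [5], the inputs $d$ and $\nu$ can be replaced by a sampling budget, and approximate low rank is enough (Appendix D).

## 6 Lower Bounds

Say that an algorithm *learns* a class with $T$ samples if, on every MDP in the class, it uses at most $T$ samples and returns an $\varepsilon$-optimal policy with probability at least $3/4$. Throughout this section, $c>0$ is a universal constant and

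$$S,A\ge12,\qquad\gamma\ge\tfrac12,\qquad0<\varepsilon\le H/108,\qquad\nu\ge54.$$

**Theorem 3.** Learning $\mathfrak M(3,\nu)$ requires

$$T\ge c\,\varepsilon^{-2}\min\{\nu SH^5+\nu AH^4,\ SAH^3\}.$$

This holds even if the rewards are known and every $Q^\pi$ has spikiness at most $3$.

Taking $\nu$ large shows that low rank and low spikiness alone give no improvement over the tabular rate.

**Corollary 1.** Let $3\le d\le\nu$. If $d=O(1)$, or if $d(S+A)\le SH$, the minimax sample complexity of $\mathfrak M(d,\nu)$ is

$$\widetilde\Theta\big(\varepsilon^{-2}\min\{\nu SH^5+\nu AH^4,\ SAH^3\}\big).$$

In all other cases, this expression is correct within a factor $\widetilde O(d)$.

The next result imposes all the regularity conditions of [5], and incoherence on both sides.

**Theorem 4.** Let $S=A$ and $\kappa\ge57$. Consider the MDPs in which every $Q^\pi$ has rank $3$, spikiness at most $3$, coherence $\mu\le\sqrt{\nu/3}$, and condition number at most $\kappa$. Learning this class requires

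$$T\ge c\,\frac{SH^3}{\varepsilon^2}\min\{\nu H^2,\ \kappa\varepsilon,\ S\}.$$

For $S\ge H^2$ and $\kappa\ge H^2/\varepsilon$, the power $H^5$ is therefore necessary even at constant two-sided coherence. For $\kappa=57$, $S\ge H$ and $\varepsilon=H/108$, the bound is $\Omega(SH^4/\varepsilon^2)$. So the rate $(S+A)H^3/\varepsilon^2$ cannot hold for all $\varepsilon$, even for well-conditioned matrices.

The proofs are in Appendix C. They hide one action whose one-step advantage is of order $\varepsilon/H$. Incoherence forces this action to leave a trace elsewhere in its row or column. We place that trace in the value of a state that is expensive to evaluate.

## 7 Conclusion

Low-rank reinforcement learning needs no condition number, and incoherence is needed on only one side. At fixed rank, the optimal cost is $\nu H^5/\varepsilon^2$ per state and $\nu H^4/\varepsilon^2$ per action, until the tabular rate becomes smaller.

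Two gaps remain. For large rank, our bounds can differ by a factor $d$. On the subclass with constant condition number, we show only that the best exponent of $H$ valid for all $\varepsilon$ lies between $4$ and $5$.

## A Multiscale Matrix Estimation Analysis

### A.1 Proof of Proposition 1

Consider the sets $\{s:|v_s|>t\}$, where $v$ lies in the column space of $M$ and $t\ge0$. Each is the union of $\{v-t\mathbf 1>0\}$ and $\{-v-t\mathbf 1>0\}$. Positivity sets of a linear space of dimension at most $d+1$ have VC dimension at most $d+1$. By Sauer's lemma, our family has at most $(S+1)^{2(d+1)}\le n^{4d}$ members.

The list $I_k$ misses a fixed set of size greater than $2^{-k-1}S$ with probability at most $e^{-m}$. By a union bound, with probability at least $1-\delta$, each $I_k$ meets every set of the family of that size. We work on this event.

Fix $x$, and put $v=Mx$, $\tau=\|Bx\|_\infty$ and $t_k=\tau\sqrt{2^k/\nu}$. The set $\{|v|>t_k\}$ misses $I_k$, so it has at most $2^{-k-1}S$ elements. Splitting the coordinates at these thresholds gives

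$$\frac{\|v\|_2^2}{S}\le t_0^2+\sum_{k=1}^{K-1}2^{-k}t_k^2+2^{-K}\|v\|_\infty^2\le\frac{K\tau^2}{\nu}+\frac{\|v\|_\infty^2}{2\nu}.$$

The hypothesis gives $\|v\|_\infty^2\le\nu\|v\|_2^2/S$. Hence $\|v\|_\infty^2\le2K\tau^2$. ∎

### A.2 Proof of Proposition 2

If $d^2\ge S\wedge A$, the price is $SA/\eta^2\le\nu dn/\eta^2$ and the claim is immediate. Assume otherwise. By symmetry, suppose that $S\|U\|_{2\to\infty}^2\le\nu$, and work on the event of Proposition 1 with valid answers.

*All columns become covered.* If $\|y\|_2\le1$ and $|J|\le q$, then $\|y\|_1\le\sqrt q$. Therefore

$$\big\|(\widetilde B_a-\widehat B_Jy)-(B_a-B_Jy)\big\|_\infty\le2\zeta.\tag{4}$$

In particular, the columns in $J$ are covered. When a column $b=B_a$ is added, (2) and (4) give $\|b-B_Jy\|_2>\zeta$ for all $\|y\|_2\le1$. The ridge regression identity then yields

$$b^\top(\zeta^2I+B_JB_J^\top)^{-1}b=\min_y\big\{\|y\|_2^2+\zeta^{-2}\|b-B_Jy\|_2^2\big\}\ge1.$$

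By the matrix determinant lemma, each addition at least doubles $\det(I+\zeta^{-2}B_JB_J^\top)$. Since $\operatorname{rank}(B)\le d$ and $\|B\|_F^2\le4DnH^2$,

$$2^{|J|}\le(1+4DnH^2/\zeta^2)^d.$$

Thus $|J|<q$ throughout, and the loop ends with every column covered.

*Completion.* By (2) and (4), $\|B_a-B_Jy_a\|_\infty\le5\zeta$. Apply Proposition 1 to $x=e_a-y_a$, with $y_a$ extended by zeros. This gives

$$\|M_a-\widetilde M_Jy_a\|_\infty\le5\sqrt{2K}\,\zeta+\zeta\le9\sqrt K\,\zeta=\eta/5.$$

*Choice of side.* Suppose Phase 2c returns the other estimate. At the requested entry, both estimates are then within $2\eta/5$ of the answer. They differ by at most $4\eta/5$ there, and hence everywhere. The returned estimate has error at most $\eta$.

*Prices.* Estimating a column of $B$ to accuracy $\xi$ costs $D/\xi^2$. Over both runs, ordinary requests therefore cost at most $(D+q^2)n/\zeta^2+25/\eta^2$, and refinement requests cost at most $2Dq^2/\zeta^2$. These bounds use only the cap $|J|\le q$. Since $d\le\nu$, they have the stated orders. ∎

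### A.3 Proof of Theorem 1

Use Proposition 2 with failure probability $\delta/2$. All tolerances are at most $\eta\le H$, so the price bounds limit the number of requests to $\widetilde O(\nu dn+\nu d^3)$. Divide the remaining failure probability equally among these requests and $S$ state-value estimates. Each estimate uses fresh samples, so Hoeffding's inequality applies conditionally on the past.

A rollout of length $\lceil H\log(2H/\xi)\rceil$ has discounted return in $[-H,H]$ and bias at most $\xi/2$. Thus one value $V^\pi(s)$ or $Q^\pi(s,a)$ can be estimated within $\xi$ using $\widetilde O(H^3/\xi^2)$ samples. Answering all refinement requests this way costs $\widetilde O(\nu d^3H^3/\eta^2)$. Such requests occur only if $d^2<S$, in which case $d^3=d^3\wedge dS$.

Ordinary requests have tolerance at least $\xi_0=\zeta/\sqrt{\nu\vee q}$. Estimate $V^\pi$ at every state within $\xi_0/2$, and clip the result $\widehat V$ to $[-H,H]$. This costs $\widetilde O(\nu SH^3/\eta^2)$.

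For a sample $(R,s')$ at $(s,a)$, the variable $R+\gamma\widehat V(s')$ lies in $[-H,H]$ and has mean within $\xi_0/2$ of $Q^\pi(s,a)$. Averaging $\widetilde O(H^2/\xi^2)$ copies answers an ordinary request of tolerance $\xi$. All ordinary requests together cost $\widetilde O(\nu dnH^2/\eta^2)$. The three costs sum to $\widetilde O(C/\eta^2)$. ∎

## B Sample Complexity Analysis of LoRa-EW

### B.1 Proof of Proposition 3

Consider the step that processes $s$. Let $p$ be the current policy and $P_p$ its transition matrix. Let $p^a$ agree with $p$, except that it plays $a$ at $s$.

Let $h(x)$ be the probability that the stopped trajectory of $p$ from $x$ visits $s$, with $h(s)=1$. The probability of returning to $s$ after drawing $a$ there is

$$\beta_a=\gamma\sum_xP(x|s,a)h(x)\le\gamma.$$

For $x\ne s$ we have $h(x)=\gamma(P_ph)(x)$. Together with the Bellman equations, this gives

$$(I-\gamma P_{p^a})h=(1-\beta_a)e_s,\qquad(I-\gamma P_{p^a})(V^{p^a}-V^p)=\big(Q^p(s,a)-V^p(s)\big)e_s.$$

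Since $I-\gamma P_{p^a}$ is invertible,

$$V^{p^a}-V^p=\frac{Q^p(s,a)-V^p(s)}{1-\beta_a}\,h.$$

Put $\beta=\sum_ap(a|s)\beta_a$. Summing over the number of returns, the last action drawn at $s$ equals $a$ with probability

$$\sum_{j\ge0}\beta^jp(a|s)(1-\beta_a)=\frac{p(a|s)(1-\beta_a)}{1-\beta}.$$

The expected change in the value vector is therefore

$$\frac{h}{1-\beta}\sum_ap(a|s)\big(Q^p(s,a)-V^p(s)\big)=0.$$

So the value vector is a martingale over the $S$ steps. As $\mathcal F$ is affine, the same holds for the value matrix. Each trajectory uses at least $j$ samples with probability $\gamma^j$, which gives the expected cost. ∎

### B.2 Bias and concentration of the estimates

Let $\mathbb E_t$ denote expectation given everything before round $t$, and set $Z_t=3H2^{\ell_t}\mathbf 1\{\ell_t\ge1\}$. The parameter choices give

$$\|X_t\|_\infty\le Z_t,\qquad\theta Z_t\le1,\qquad\mathbb E_tZ_t^2=9LH^2=\eta/\theta.\tag{5}$$

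**Lemma 1.** $\|\mathbb E_tX_t-Q^{p_t}\|_\infty\le2\eta$.

*Proof.* Condition also on $\pi_t$. For the analysis, generate all of $\widehat Q_1,\dots,\widehat Q_L$ independently. Then $X_t$ has the same conditional mean as

$$G=\sum_{\ell=1}^L\operatorname{clip}_{3\eta_\ell}(\widehat Q_\ell-\widehat Q_{\ell-1}).$$

With probability at least $1-L\delta'$, every $\widehat Q_\ell$ is within $\eta_\ell$ of $Q^{\pi_t}$. This includes $\ell=0$, since $\eta_0=H$. On that event no clipping occurs and $G=\widehat Q_L$. In all cases, $\|G-Q^{\pi_t}\|_\infty\le4H$. The conditional bias is thus at most $\eta+4HL\delta'=2\eta$. Average over $\pi_t$ using Proposition 3. ∎

**Lemma 2.** Suppose $Y_t$ is determined by the end of round $t$ and $|Y_t|\le Z_t$. With probability at least $1-\delta/(6SA)$,

$$\Big|\frac1N\sum_{t=1}^N(Y_t-\mathbb E_tY_t)\Big|\le2\eta.$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. By (5),

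$$\mathbb E_t\exp\big(\pm\theta(Y_t-\mathbb E_tY_t)\big)\le e^{\theta\eta}.$$

Iterating and applying Markov's inequality bounds each tail by $e^{-\theta\eta N}\le\delta/(12SA)$. ∎

### B.3 Proof of Theorem 2

Write $v_t(s)=\sum_ap_t(a|s)X_t(s,a)$. Let $\bar X$, $\bar v$ and $\bar V$ be the averages of $X_t$, $v_t$ and $V^{p_t}$ over the $N$ rounds. We show that $\bar V$ nearly solves the Bellman optimality equation.

*Step 1: concentration.* Apply Lemma 2 to every $X_t(s,a)$, every $v_t(s)$, and $\theta Z_t^2$. These are at most $3SA$ sequences. The average of $Q^{p_t}$ is $\mathcal F(\bar V)$, and $\sum_ap_t(a|s)Q^{p_t}(s,a)=V^{p_t}(s)$. By Lemma 1 and (5), with probability at least $1-\delta/2$,

$$\|\bar X-\mathcal F(\bar V)\|_\infty\le4\eta,\qquad\|\bar v-\bar V\|_\infty\le4\eta,\qquad\frac\theta N\sum_tZ_t^2\le3\eta.\tag{6}$$

*Step 2: two-sided regret.* Fix $s$ and define

$$\Phi_t=\frac1\theta\log\Big(\frac1A\sum_a\exp\Big(\theta\sum_{k\le t}X_k(s,a)\Big)\Big).$$

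Then $\Phi_0=0$ and $\Phi_t-\Phi_{t-1}=\theta^{-1}\log\sum_ap_t(a|s)e^{\theta X_t(s,a)}$. Jensen's inequality and $e^x\le1+x+x^2$ give

$$v_t(s)\le\Phi_t-\Phi_{t-1}\le v_t(s)+\theta Z_t^2.$$

Also, $0\le N\max_a\bar X(s,a)-\Phi_N\le\theta^{-1}\log A\le N\eta$. Summing the increments and using (6),

$$0\le\max_a\bar X(s,a)-\bar v(s)\le4\eta.\tag{7}$$

*Step 3: optimality.* Since $\hat\pi$ is greedy for $\bar X$, (6) and (7) imply, at every state,

$$\max_a\mathcal F(\bar V)(s,a)\le\bar V(s)+12\eta,\qquad\mathcal F(\bar V)(s,\hat\pi(s))\ge\bar V(s)-8\eta.$$

Iterating the two monotone Bellman operators yields $V^\star\le\bar V+12H\eta\mathbf 1$ and $V^{\hat\pi}\ge\bar V-8H\eta\mathbf 1$. Hence $\|V^\star-V^{\hat\pi}\|_\infty\le20H\eta\le\varepsilon$.

*Step 4: samples.* We have $\eta\ge\varepsilon/(40H)$, so $N=\widetilde O(H^4/\varepsilon^2)$. By Theorem 1, the calls to MME in round $t$ use $\widetilde O(C)\,Z_t^2/H^4$ samples. By (6), $\sum_tZ_t^2\le27LNH^2$. These calls therefore use $\widetilde O(CN/H^2)=\widetilde O(CH^2/\varepsilon^2)$ samples in total.

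With probability at least $1-\delta/2$, all $SN$ rounding trajectories have length at most $\lceil H\log(2SN/\delta)\rceil$. They then use $\widetilde O(SH^5/\varepsilon^2)$ samples. This proves (3). ∎

## C Lower Bound Analysis

### C.1 The instances

In this appendix, $m=\lfloor S/6\rfloor$ and $k=\lfloor A/6\rfloor$. Thus $m,k\ge2$, $S\le9m$ and $A\le9k$.

The states consist of five groups of size $m$, namely $\{c_l\}$, $\{x_l\}$, $\{y_l\}$, $\mathcal B$ and $\mathcal P$, and a remaining group $\mathcal Z$ of size at least $m$. States in $\mathcal Z$ are absorbing. One of them, $\ominus$, has reward $-1$. The others have reward $1$, and we call one of these $\oplus$. All other rewards are zero. The actions are divided into $\mathcal A_0=\{1,\dots,k\}$, a group $\mathcal A_1$ of size $k$, and the remainder $\mathcal A_2$.

We use two types of transition. The second is a variant of the self-loop construction of [1].

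- $\mathrm{jump}(v)$ moves to $\oplus$ with probability $(1+v/H)/2$, and otherwise to $\ominus$. Its action value is $\gamma v$.
- $\mathrm{loop}(t)$ stays at the current state $s$ with probability $\gamma$, and otherwise performs $\mathrm{jump}(Ht)$. Its action value is $\gamma^2V^\pi(s)+\gamma t$.

Let $g=(1-\gamma^2)/\gamma\in[2/H,3/H]$. A state that always plays $\mathrm{loop}(t)$ has value $t/g$. Set $z=2g\varepsilon$, so that $4\varepsilon/H\le z\le6\varepsilon/H\le1/18$.

We consider three families:

- **(a)** $u=0$ and $w=\sqrt{54/\nu}$.
- **(b)** $u=\sqrt{54/\nu}$ and $w=0$.
- **(c)** $S=A$, and $u=w=\sqrt{(54/\nu)\vee(57H/(z\kappa))}$.

For $i\le m$ and $j\le k$, the MDP $\mathcal M_{ij}$ has the following transitions. Brackets denote indicators.

| State | Action $a\in\mathcal A_0$ | $\mathcal A_1$ | $\mathcal A_2$ |
|---|---|---|---|
| $c_l$ | $\mathrm{loop}(z[l=i][a=j])$ | go to $x_l$ | $\mathrm{jump}(0)$ |
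| $\mathcal B$, in (a) and (b) | $\mathrm{jump}(-zu[a=j])$ | $\mathrm{jump}(zuw)$ | $\mathrm{jump}(0)$ |
| $\mathcal B$, in (c) | go to $y_a$ | $\mathrm{jump}(zuw)$ | $\mathrm{jump}(0)$ |
| $\mathcal P$ | $\mathrm{jump}(H)$ | $\mathrm{jump}(0)$ | $\mathrm{jump}(0)$ |

Every action at $x_l$ is $\mathrm{loop}(-gzw[l=i])$. Every action at $y_l$ is $\mathrm{loop}(-gzu[l=j])$ in family (c), and $\mathrm{loop}(0)$ in the other families. The reference MDP $\mathcal M_0$ of each family sets all indicators to zero.

In every family, $zu^2\le H$ and $zw^2\le H$. Hence $zuw\le H$, and each of $gzu$, $gzw$ and $zu/H$ is at most $3\sqrt{z/H}\le1/2$. All transitions are therefore well defined.

In $\mathcal M_{ij}$, a policy playing $j$ at $c_i$ has value $z/g=2\varepsilon$ there. Every other deterministic policy has value at most zero there. So an $\varepsilon$-optimal policy must satisfy $\hat\pi(c_i)=j$.

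### C.2 Regularity of the value matrices

Fix any deterministic policy $\pi$ in $\mathcal M_{ij}$. Reading off the transitions gives

$$Q^\pi=f_1\mathbf 1^\top+f_2\mathbf 1_{\mathcal A_0}^\top+\gamma z\,f_3h^\top,\qquad f_3=u\mathbf 1_{\mathcal B}-e_{c_i},\qquad h=w\mathbf 1_{\mathcal A_1}-e_j.$$

Here $f_1$ equals $V^\pi$ on $\{x_l\}\cup\{y_l\}\cup\mathcal Z$ and vanishes elsewhere. The vector $f_2$ equals $\gamma H$ on $\mathcal P$, equals $\gamma^2V^\pi$ on $\{c_l\}$, and vanishes elsewhere.

*Rank and spikiness.* The rank is at most $3$. The rows in $\mathcal Z$ give $\|Q^\pi\|_F^2\ge mAH^2$, so the spikiness is at most $\sqrt{S/m}\le3$.

*Left coherence, when $u>0$.* Let $v=t_1f_1+t_2f_2+t_3f_3$ and $b=(Ht_1,\gamma Ht_2,ut_3)$. The coordinates in $\mathcal Z$, $\mathcal P$ and $\mathcal B$ give $\|v\|_2^2\ge m\|b\|_2^2$. Cauchy–Schwarz gives $\|v\|_\infty^2\le3(1\vee u^{-2})\|b\|_2^2$. Now $\|U\|_{2\to\infty}$ is the supremum of $\|v\|_\infty/\|v\|_2$ over the column space. Hence

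$$S\|U\|_{2\to\infty}^2\le27(1\vee u^{-2})\le\nu.$$

*Right coherence, when $w>0$.* A vector $v$ in the span of $\mathbf 1,\mathbf 1_{\mathcal A_0},h$ takes constant values $b_0,b_1,b_2$ on $\mathcal A_0\setminus\{j\}$, $\mathcal A_1$, $\mathcal A_2$. Its remaining coordinate is $v_j=b_0-(b_1-b_2)/w$. Thus $\|v\|_2^2\ge(k/2)\|b\|_2^2$ and $\|v\|_\infty^2\le3(1\vee w^{-2})\|b\|_2^2$. Hence

$$A\|W\|_{2\to\infty}^2\le54(1\vee w^{-2})\le\nu.$$

All three families therefore lie in $\mathfrak M(3,\nu)$, and family (c) satisfies both coherence bounds.

*Condition number in (c).* Write $Q^\pi=FG^\top$, where $F=[f_1,f_2,\gamma zuf_3]$ and $G=[\mathbf 1,\mathbf 1_{\mathcal A_0},h/u]$. The rows in $\mathcal Z,\mathcal P,\mathcal B$ give $\sigma_3(F)\ge\gamma zu^2\sqrt m$.

For $v=Gt$, with $b$ as in the preceding paragraph, $t=(b_2,b_0-b_2,b_1-b_2)$. Thus $\|t\|_2^2\le5\|b\|_2^2$, which gives $\sigma_3(G)\ge\sqrt{k/10}$. Consequently the rank is exactly $3$, and

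$$\sigma_3(Q^\pi)\ge\frac{zu^2S}{57},\qquad\sigma_1(Q^\pi)\le SH.$$

The condition number is at most $57H/(zu^2)\le\kappa$.

### C.3 Proofs of Theorems 3 and 4

Fix a family and an algorithm that learns it with $T$ samples. We may force the algorithm to stop after $T$ samples on $\mathcal M_0$ as well. Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of its transcript and output. Let $\bar D$ be the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$ over $(i,j)$.

The average of $\mathbb P_0(\hat\pi(c_i)=j)$ is at most $1/k\le1/2$, while $\mathbb P_{ij}(\hat\pi(c_i)=j)\ge3/4$. Pinsker's and Jensen's inequalities give $\bar D\ge1/8$.

For $|t|\le1/2$, the divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}((1+t)/2)$ is $-\frac12\log(1-t^2)\le t^2$. The MDPs $\mathcal M_0$ and $\mathcal M_{ij}$ differ in at most three places:

1. The pair $(c_i,j)$, where one sample has divergence at most $z^2/H$.
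2. The state $x_i$, where one sample has divergence at most $(gzw)^2/H$.
3. In (a) and (b), the pairs in $\mathcal B\times\{j\}$, with divergence at most $\iota=(zu/H)^2$. In (c), the state $y_j$, with divergence at most $\iota=(gzu)^2/H$.

A fixed query belongs to at most one of these types. It is informative for a fraction $1/(mk)$, $1/m$ or $1/k$ of the pairs $(i,j)$, respectively. The chain rule for divergence, with all expectations under $\mathbb P_0$, therefore gives

$$\frac18\le\bar D\le T\max\Big\{\frac{z^2}{Hmk},\ \frac{(gzw)^2}{Hm},\ \frac{\iota}{k}\Big\}.$$

Substitute $z\asymp\varepsilon/H$ and $g\asymp1/H$. The three families give, respectively,

$$T\varepsilon^2\gtrsim SAH^3\wedge\nu SH^5,\qquad T\varepsilon^2\gtrsim SAH^3\wedge\nu AH^4,\qquad T\varepsilon^2\gtrsim S^2H^3\wedge\frac{SH^5}{u^2}.$$

The first two inequalities prove Theorem 3. In family (c), $u^{-2}\gtrsim\nu\wedge(\kappa\varepsilon/H^2)$, so the third proves Theorem 4. ∎

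### C.4 Proof of Corollary 1

The lower bound follows from Theorem 3, since $\mathfrak M(3,\nu)\subseteq\mathfrak M(d,\nu)$.

For the upper bound, we use the cheaper of two algorithms. The first is LoRa-EW, stopped at its sample bound. The second comes from [2, Theorem 1]. That theorem states that for known rewards in $[0,1]$ and any $0<\varepsilon\le H$, $O(H^3\varepsilon^{-2}\log(SAH/(\varepsilon\delta)))$ samples per pair suffice to find an $\varepsilon$-optimal deterministic policy with probability at least $1-\delta$. Estimating each mean reward within $\varepsilon/(4H)$ and rescaling extends it to our setting, with $\widetilde O(SAH^3/\varepsilon^2)$ samples in total.

The bound (3) is always $\widetilde O(d(\nu SH^5+\nu AH^4)/\varepsilon^2)$. This proves the general claim and the case $d=O(1)$.

Now suppose $d(S+A)\le SH$, so that $d\le H$. If $A\le\nu H^2$, the minimum in the corollary is $SAH^3$ and the tabular bound matches. Otherwise $S\ge dA/H\ge d\nu H\ge d^3$. Both terms of (3) are then $\widetilde O(\nu SH^5/\varepsilon^2)$. ∎
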